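\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Fix}{\mathrm{Fix}\,}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Tikhonov regularization of nonexpansive maps\\ by gradient flows in complete metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the strong convergence of algorithms with Tikhonov regularization terms requires no geometric hypothesis beyond a property of the regularization itself. Consider a complete metric space carrying the gradient flow of an energy, in the sense of an evolution variational inequality with positive parameter. We prove that a nonexpansive self-map with an orbit of bounded energy has a unique fixed point of least energy. Under the usual conditions on the parameters the regularized iteration converges to this point, with an explicit rate of metastability. We also prove a product formula which shows that the closure of the set of fixed points of finite energy inherits a gradient flow. The results apply to all complete metric cones and to Wasserstein spaces over $\mathrm{RCD}(K,\infty)$ probability spaces with $K>0$, where the regularization selects the fixed point of least entropy.
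\end{abstract}

\section{Introduction}

Iterative methods for finding a fixed point of a nonexpansive map $T$ on a Hilbert space $H$ usually converge only weakly. Bo\c{t}, Csetnek and Meier \cite{BCM} obtained strong convergence by shrinking the current point before each step:
\begin{equation}\tag{$\mathsf{T\textup{-}KM}$}\label{TKM}
x_{n+1}=(1-\lambda_n)\beta_nx_n+\lambda_nT(\beta_nx_n).
\end{equation}
For suitable parameters the limit is the fixed point of least norm, as in the classical theorems of Browder \cite{Bro}, Halpern \cite{Hal} and Wittmann \cite{Wit}. Dinis and Pinto \cite{DP} computed rates of metastability for \eqref{TKM}. They observed that sequential weak compactness can be removed from the proof, and that a weak form of the projection onto $\Fix T$ suffices. This raises the question of what is really responsible for the convergence.

The known extensions rely on the geometry of the space. There are versions for uniformly smooth Banach spaces \cite{Rei}, for CAT(0) spaces \cite{Sae,CKL,DP2}, for CAT($\kappa$) spaces \cite{Pia} and for smooth hyperbolic spaces \cite{Pin}, and all of them use convexity of the distance. Results for star-shaped domains use an ambient linear space \cite{Sch}. The Wasserstein space $\mathcal P_2(\mathbb R^d)$, $d\geq2$, has no upper curvature bound. There, a Halpern-type scheme was recently studied in \cite{BDL} for a particular class of nonexpansive maps, which are given by push-forwards.

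In this paper we show that it is enough for $x\mapsto\beta x$ to be a gradient flow, as it is in $H$ for the energy $\frac12\norm{\cdot}^2$. We replace $H$ by a complete metric space, and $\beta x$ by a flow $\beta\cdot x$ satisfying an evolution variational inequality with positive parameter \cite{AGS,MS}. The energy may be discontinuous and may take the value $+\infty$. We assume no compactness, weak topology, geodesics or curvature bound. For a nonexpansive map $T$ with an orbit of bounded energy we prove the following.
\begin{enumerate}[(1)]
\item $T$ has a unique fixed point $p$ of least energy, and the Tikhonov path converges to $p$ (Theorem~\ref{t:path}).
\item Under the conditions on $(\beta_n)$ of \cite{BCM}, the regularized iteration converges to $p$ (Theorem~\ref{t:main}). For the iteration $x_{n+1}=T(\beta_n\cdot x_n)$ with $\beta_n<1$ we give a rate of metastability (Theorem~\ref{t:meta}).
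\item The closure of the set of fixed points of finite energy carries a gradient flow of the same energy. This flow is the scaling limit of the algorithm (Theorem~\ref{t:flow}).
\end{enumerate}
The last statement takes the place of the convexity of $\Fix T$. It leads to common fixed points of commuting families when the energy is bounded on bounded sets (Corollary~\ref{c:comm}).

Our results contain the Hilbert space theorem of \cite{BCM}. They also give the fixed point property for nonexpansive maps with bounded orbits on every complete metric cone, and a least entropy selection principle for vanishing noise. They do not contain the Banach space results, since the dilations of a non-Hilbertian norm do not form a gradient flow in the above sense.

The proof of (1) is modelled on Halpern's observation that the norm is monotone along the Tikhonov path \cite{Hal}. The passage from this monotonicity to metastability follows Kohlenbach \cite{Koh}. In (2) the usual steps, namely asymptotic regularity and the projection argument, are replaced by a simultaneous comparison of the iteration with two points of the path. The closest relatives of (3) are the Chernoff-type theorem of Brezis and Pazy \cite{BP} and the Trotter formulas for two gradient flows \cite{KM,CM,Sto}. In our formula one factor is an arbitrary nonexpansive map of a metric space, and the existence of the limit flow is part of the conclusion.

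\section{Preliminaries}

Throughout, $(X,d)$ is a complete metric space. A map $T:X\to X$ is \emph{nonexpansive} if $d(Tx,Ty)\leq d(x,y)$ for all $x,y\in X$. Its set of fixed points, $\Fix T$, is closed.

\begin{definition}\label{d:reg}
A \emph{regularizer} on $X$ consists of a lower semicontinuous function $E:X\to[0,\infty]$, not identically $\infty$, called the \emph{energy}, and of maps $x\mapsto\beta\cdot x$ from $X$ to $X$, for $\beta\in(0,1]$, such that for all $x,y\in X$:
\begin{enumerate}[($R_1$)]
\item $1\cdot x=x$, \ $\beta\cdot(\gamma\cdot x)=(\beta\gamma)\cdot x$, \ and $\beta\cdot x\to x$ as $\beta\to1$;
\item $d^2(\beta\cdot x,y)+(1-\beta)E(\beta\cdot x)\leq\beta d^2(x,y)+(1-\beta)E(y)$, for $\beta<1$;
\item $d(\beta\cdot x,\beta\cdot y)\leq\beta d(x,y)$.
\end{enumerate}
\end{definition}

Note that $E(\beta\cdot x)<\infty$ whenever $\beta<1$, by $(R_2)$.

\begin{remark}\label{r:evi}
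This is a multiplicative notation for a standard notion. Let $\varphi:X\to(-\infty,\infty]$ be lower semicontinuous with dense domain. A continuous semigroup $(S_t)$ is an $\mathrm{EVI}_\lambda$ gradient flow of $\varphi$ if
\[
\frac12\frac{d^+}{dt}d^2(S_tx,y)+\frac\lambda2d^2(S_tx,y)\leq\varphi(y)-\varphi(S_tx)
\]
for all $t>0$, $x\in X$ and $y$ with $\varphi(y)<\infty$. Suppose that $\lambda>0$. Then $\varphi$ attains its minimum, $S_t$ is $e^{-\lambda t}$-Lipschitz, and the integrated form of the inequality is $(R_2)$ for $E=\frac2\lambda(\varphi-\min\varphi)$ and $e^{-\lambda t}\cdot x=S_tx$; see \cite[Section~3]{MS}. So every such flow is a regularizer. Our proofs use only Definition~\ref{d:reg}.
\end{remark}

\begin{example}\label{ex:reg}
\begin{enumerate}[$(a)$]
\item A \emph{metric cone} is a metric space with a point $o$ and dilations $x\mapsto\beta\cdot x$ that satisfy the two identities in $(R_1)$ and, with $|x|:=d(x,o)$,
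\[
d^2(\beta\cdot x,\gamma\cdot y)=\beta\gamma\,d^2(x,y)+(\beta-\gamma)(\beta|x|^2-\gamma|y|^2).
\]
On a complete cone, $(R_1)$--$(R_3)$ follow at once with $E=|\cdot|^2$. Examples are Hilbert spaces, the Euclidean cone over an arbitrary complete metric space, the Wasserstein space $\mathcal P_2(H)$ with $o=\delta_0$, and Hellinger--Kantorovich spaces \cite{LM}.
\item In a complete CAT(0) space with an anchor $u$, take $E=d^2(\cdot,u)$ and $\beta\cdot x=(1-\beta)u\oplus\beta x$. Here $(R_2)$ follows from the CAT(0) inequality.
\item A proper, lower semicontinuous and strongly convex function on $H$ has an $\mathrm{EVI}_\lambda$ gradient flow, with $\lambda>0$, on the closure of its domain \cite{AGS}. For $E(x)=\norm{x}_2^2+2c\norm{x}_1$ on $\ell_2$, the point $\beta\cdot x$ is the soft thresholding of $\beta x$ at level $c(1-\beta)$.
\item Let $M$ be an $\mathrm{RCD}(K,\infty)$ space, with $K>0$, whose reference measure belongs to $\mathcal P_2(M)$ and has full support. The heat flow $(\mathsf H_t)$ is an $\mathrm{EVI}_K$ gradient flow of the relative entropy $\Ent$ on $(\mathcal P_2(M),W_2)$ \cite{AGS2}. For $\mathbb R^d$ with the standard Gaussian measure, $\beta\cdot\mu$ is the law of $\beta\xi+\sqrt{1-\beta^2}\,\zeta$, where $\xi$ has law $\mu$ and $\zeta$ is an independent standard Gaussian vector.
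\end{enumerate}
\end{example}

We will use the following conditions on a sequence $(\beta_n)\subset(0,1]$:
\begin{equation}\label{e:beta}
\lim\beta_n=1,\qquad\sum_{n\geq0}(1-\beta_n)=\infty,\qquad\sum_{n\geq1}|\beta_n-\beta_{n-1}|<\infty.
\end{equation}
Our starting point is the next result.

\begin{theorem}[{\cite[Theorem~3]{BCM}}]\label{t:BCM}
Let $T:H\to H$ be nonexpansive with $\Fix T\neq\emptyset$. Assume \eqref{e:beta}, and let $(\lambda_n)\subset(0,1]$ satisfy $\liminf\lambda_n>0$ and $\sum|\lambda_n-\lambda_{n-1}|<\infty$. Then \eqref{TKM} converges strongly to the fixed point of least norm.
\end{theorem}

A \emph{rate of metastability} for a sequence $(x_n)$ is a functional $\mu$ such that
\[
\forall k\in\N\ \forall f:\N\to\N\ \exists n\leq\mu(k,f)\ \forall i,j\in[n,f(n)]\ \Big(d(x_i,x_j)\leq\frac1{k+1}\Big).
\]

From now on a regularizer on $X$ is fixed. The following lemma compares two different amounts of regularization.

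\begin{lemma}\label{l:key}
If $0<\beta<\gamma\leq1$ and $E(\gamma\cdot y)<\infty$, then
\[
d^2(\beta\cdot x,\gamma\cdot y)\leq\beta\gamma\,d^2(x,y)+\Big(1-\frac\beta\gamma\Big)\big(E(\gamma\cdot y)-E(\beta\cdot x)\big).
\]
\end{lemma}

\begin{proof}
Apply $(R_2)$ with parameter $\beta/\gamma$ to the points $\gamma\cdot x$ and $\gamma\cdot y$, and then use $(R_1)$ and $(R_3)$.
\end{proof}

\section{Convergence and quantitative results}

Let $T:X\to X$ be nonexpansive. For $\beta\in(0,1)$ the map $x\mapsto\beta\cdot Tx$ is a strict contraction. We denote its fixed point by $z_\beta$ and call $(z_\beta)$ the \emph{Tikhonov path}. Each $z_\beta$ has finite energy.

\begin{theorem}\label{t:path}
For $0<\beta<\gamma<1$ we have
\begin{equation}\label{e:mono}
d^2(z_\beta,z_\gamma)\leq E(z_\gamma)-E(z_\beta).
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}[$(i)$]
\item $T$ has a fixed point of finite energy;
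\item $\liminf_n\frac1n\sum_{i=1}^nE(T^ix)<\infty$, for some $x\in X$;
\item $\sup_\beta E(z_\beta)<\infty$.
\end{enumerate}
If they hold then, as $\beta\to1$, the path converges to a point $p\in\Fix T$, $E(z_\beta)\to E(p)<\infty$, and
\begin{equation}\label{e:pyth}
d^2(p,q)\leq E(q)-E(p),\quad\text{for all }q\in\Fix T.
\end{equation}
In particular, $p$ is the unique fixed point of least energy.
\end{theorem}

\begin{proof}
Lemma~\ref{l:key} with $x=Tz_\beta$ and $y=Tz_\gamma$ gives
\[
(1-\beta\gamma)\,d^2(z_\beta,z_\gamma)\leq(1-\beta/\gamma)(E(z_\gamma)-E(z_\beta)).
\]
Since $0<1-\beta/\gamma\leq1-\beta\gamma$, we obtain \eqref{e:mono}.

Clearly $(i)$ implies $(ii)$. Assume $(ii)$. By $(R_2)$, for $i\geq1$,
\[
d^2(z_\beta,T^ix)+(1-\beta)E(z_\beta)\leq d^2(z_\beta,T^{i-1}x)+(1-\beta)E(T^ix).
\]
Summing over $1\leq i\leq n$ and dividing by $n(1-\beta)$ shows that $E(z_\beta)$ is at most the lower limit in $(ii)$. Hence $(iii)$ holds.

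Assume $(iii)$. By \eqref{e:mono}, $E(z_\beta)$ is nondecreasing and $(z_\beta)$ is Cauchy as $\beta\to1$. Its limit $p$ satisfies $E(p)\leq\lim E(z_\beta)<\infty$. Furthermore,
\[
d(z_\beta,Tp)\leq d(z_\beta,p)+d(\beta\cdot Tp,Tp)\to0,
\]
so $Tp=p$ and $(i)$ holds. Finally, for $q\in\Fix T$, condition $(R_2)$ with $x=Tz_\beta$ and $y=q$ yields
\begin{equation}\label{e:zq}
d^2(z_\beta,q)\leq E(q)-E(z_\beta).
\end{equation}
The case $q=p$ shows that $E(z_\beta)\to E(p)$. Letting $\beta\to1$ in \eqref{e:zq} then gives \eqref{e:pyth}.
\end{proof}

We put $z_1:=p$. In order to include relaxation parameters, we consider nonexpansive maps $T_n:X\to X$ and the iteration
\begin{equation}\tag{$\mathsf{T}$}\label{it}
u_n=\beta_n\cdot x_n,\qquad x_{n+1}=T_nu_n.
\end{equation}
The energy of $u_n$ is not controlled by continuity. In the next lemma it appears with opposite signs in two inequalities and is eliminated.

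\begin{lemma}\label{l:lyap}
Let $q$ be a common fixed point of $T$ and all $T_n$, and let $N<\infty$ satisfy $N\geq\max\{d^2(x_0,q),E(q)\}$. Let $0<\gamma<\gamma'\leq1$, and suppose that $T_iz_{\gamma'}=Tz_{\gamma'}$ for all $i$. If $\frac{1+\gamma}2\leq\beta_i\leq\gamma'$ for all $i\in[m,n]$, where $m\leq n$, then
\begin{equation*}
\begin{split}
d^2(u_n,z_{\gamma'})\leq{}&E(z_{\gamma'})-E(z_\gamma)+8N\prod_{i=m+1}^n\beta_i+\frac{24N}{1-\gamma}\sum_{i=m+1}^n|\beta_i-\beta_{i-1}|\\
&+\frac{8\sqrt N}{1-\gamma}\,\sup_{i\geq m}d(T_iz_\gamma,Tz_\gamma).
\end{split}
\end{equation*}
\end{lemma}

\begin{proof}
Write $z=z_\gamma$, $z'=z_{\gamma'}$ and $\Delta=E(z')-E(z)\geq0$, and let $\omega$ denote the supremum in the statement. The closed ball of radius $\sqrt N$ around $q$ is invariant under $T$ and each $T_i$, and, by $(R_2)$, under the regularizer. It contains $x_0$ and, by \eqref{e:pyth} and \eqref{e:zq}, also $z$ and $z'$. Thus all the points below lie in this ball. In particular
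\[
s_i:=d^2(u_i,z')\leq4N,\qquad r_i:=d^2(u_i,z)\leq4N.
\]

For $\beta\in[\frac{1+\gamma}2,\gamma']$ define
\[
a(\beta):=\frac{1-\beta/\gamma'}{1-\gamma/\beta}.
\]
The numerator lies in $[0,1-\beta]$ and its derivative has modulus at most $2$. The denominator is at least $\frac{1-\gamma}2$ and its derivative lies in $[0,1]$, since $\beta^2\geq\gamma$. Therefore
\begin{equation}\label{e:a}
0\leq a(\beta)\leq\frac{2(1-\beta)}{1-\gamma}\leq1,\qquad|a'(\beta)|\leq\frac6{1-\gamma}.
\end{equation}
Put $a_i:=a(\beta_i)$ and $V_i:=s_i+a_ir_i\leq8N$.

Let $m<i\leq n$. We have $d^2(x_i,Tz')\leq s_{i-1}$ and $d^2(x_i,Tz)\leq r_{i-1}+4\sqrt N\omega$. If $\beta_i<\gamma'$, then $E(u_i)<\infty$, and two applications of Lemma~\ref{l:key} give
\begin{align*}
s_i&\leq\beta_is_{i-1}+(1-\beta_i/\gamma')(E(z')-E(u_i)),\\
r_i&\leq\beta_i(r_{i-1}+4\sqrt N\omega)+(1-\gamma/\beta_i)(E(u_i)-E(z)).
\end{align*}
We add $a_i$ times the second inequality to the first. The terms with $E(u_i)$ cancel, and by \eqref{e:a}
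\[
V_i\leq\beta_iV_{i-1}+(1-\beta_i)\Big(\Delta+\frac{8\sqrt N\omega}{1-\gamma}\Big)+\frac{24N}{1-\gamma}|\beta_i-\beta_{i-1}|.
\]
This also holds if $\beta_i=\gamma'$, because then $a_i=0$ and $s_i\leq\beta_is_{i-1}$ by $(R_3)$. The result follows by iterating from $m+1$ to $n$ and using $s_n\leq V_n$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{t:main}
Let $X$ be a complete metric space with a regularizer. Let $T:X\to X$ be nonexpansive and satisfy the equivalent conditions of Theorem~\ref{t:path}, and let $p$ be its fixed point of least energy. Let $T_n:X\to X$ be nonexpansive maps with $T_np=p$ and $T_n\to T$ pointwise, for instance $T_n=T$. If $(\beta_n)\subset(0,1]$ satisfies \eqref{e:beta}, then for every $x_0\in X$ the sequences $(x_n)$ and $(u_n)$ generated by \eqref{it} converge to $p$.
\end{theorem}

\begin{proof}
Fix $\gamma\in(0,1)$. For all large $m$, Lemma~\ref{l:lyap} applies with $q=p$, $\gamma'=1$ and any $n\geq m$. Letting first $n\to\infty$ and then $m\to\infty$, we obtain
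\[
\limsup_nd^2(u_n,p)\leq E(p)-E(z_\gamma).
\]
By Theorem~\ref{t:path} the right-hand side tends to $0$ as $\gamma\to1$. Finally, $d(x_{n+1},p)\leq d(u_n,p)$.
\end{proof}

\begin{remark}\label{r:BCM}
In Theorem~\ref{t:BCM} the sequence $(\lambda_n)$ converges to some $\lambda>0$. So that theorem is the case of Theorem~\ref{t:main} in which $X=H$, $\beta\cdot x=\beta x$ and $T_n=(1-\lambda_n)\Id+\lambda_nT$, with limit map $(1-\lambda)\Id+\lambda T$. The same relaxation is allowed in a Wasserstein space, using mixtures of measures, because $W_2^2$ is jointly convex.
\end{remark}

For the quantitative version, consider nondecreasing functions $b,D,B:\N\to\N$ and $h:\N\to\N\setminus\{0\}$ such that:
\begin{enumerate}[($Q_1$)]
\item $\forall n\in\N\ \big(1-\beta_n\geq\frac1{h(n)}\big)$;
\item $\forall k\in\N\ \forall n\geq b(k)\ \big(1-\beta_n\leq\frac1{k+1}\big)$;
\item $\forall k\in\N\ \big(\sum_{i=1}^{D(k)}(1-\beta_i)\geq k\big)$;
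\item $\forall k\in\N\ \big(\sum_{i>B(k)}|\beta_i-\beta_{i-1}|\leq\frac1{k+1}\big)$.
\end{enumerate}
The last three conditions are the quantitative forms of \eqref{e:beta} used in \cite{DP}. The first one expresses that $\beta_n<1$.

\begin{example}
For $\beta_n=1-\frac1{n+2}$ one may take $h(n)=n+2$, $b=B=\Id$ and $D(k)=\lceil e^{k+2}\rceil$.
\end{example}

\begin{theorem}\label{t:meta}
Let $T:X\to X$ be nonexpansive and $x_{n+1}=T(\beta_n\cdot x_n)$, where $(\beta_n)\subset(0,1)$ satisfies $(Q_1)$--$(Q_4)$. Let $N\in\N\setminus\{0\}$ satisfy $N\geq\max\{d^2(x_0,q),E(q)\}$ for some $q\in\Fix T$. Then $(x_n)$ has the rate of metastability
\[
\mu(k,f):=\chi\big(g^{(R)}(2)\big),
\]
where $R:=12N(k+1)^2$, $g^{(R)}$ is the $R$-th iterate of $g$, and
\[
m(j):=\max\{b(2j),B(24Rj)\},\quad\chi(j):=D\big(m(j)+\lceil\ln(8R)\rceil\big)+1,\quad g(j):=\max\{j,h(f(\chi(j)))\}.
\]
\end{theorem}

\begin{proof}
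Let $j_r:=g^{(r)}(2)$. By \eqref{e:mono} and \eqref{e:zq}, the numbers $E(z_{1-1/j_r})$ form a nondecreasing sequence in $[0,N]$. Hence there is $r<R$ such that, with $j=j_r$, $\gamma=1-1/j$ and $\gamma'=1-1/g(j)$,
\[
E(z_{\gamma'})-E(z_\gamma)\leq N/R.
\]
Put $n:=\chi(j)\leq\mu(k,f)$ and $m:=m(j)$, and let $i\in[n,f(n)]$. By $(Q_3)$ we have $i-1>m$ and $\sum_{l=m+1}^{i-1}(1-\beta_l)\geq\ln(8R)$. Consequently
\[
8N\prod_{l=m+1}^{i-1}\beta_l\leq\frac NR,\qquad\text{and by $(Q_4)$}\qquad\frac{24N}{1-\gamma}\sum_{l>m}|\beta_l-\beta_{l-1}|\leq\frac NR.
\]
By $(Q_1)$ and $(Q_2)$ we have $\frac{1+\gamma}2\leq\beta_l\leq\gamma'$ for $l\in[m,i-1]$, and in particular $\gamma<\gamma'$. Lemma~\ref{l:lyap} gives
\[
d^2(x_i,Tz_{\gamma'})\leq d^2(u_{i-1},z_{\gamma'})\leq\frac{3N}R=\frac1{4(k+1)^2}.
\]
The triangle inequality concludes the proof.
\end{proof}

\begin{remark}
The rate depends on the space, the regularizer and the map only through $N$. The number of nested uses of $f$ is quadratic in $k$, whereas it is quartic in the Hilbert space bound of \cite{DP}.
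\end{remark}

We turn to some consequences. The first two follow directly from Theorems~\ref{t:path} and~\ref{t:main}, applied to Example~\ref{ex:reg}$(a)$ and to Example~\ref{ex:reg}$(d)$ with $\beta_n=e^{-Kt_n}$.

\begin{corollary}
A nonexpansive self-map $T$ of a complete metric cone has a fixed point if and only if it has a bounded orbit. In that case it has a unique fixed point nearest to the apex and, under \eqref{e:beta}, the iteration $x_{n+1}=T(\beta_n\cdot x_n)$ converges to this point.
\end{corollary}

\begin{corollary}
Let $M$ be as in Example~\ref{ex:reg}$(d)$, and let $T:\mathcal P_2(M)\to\mathcal P_2(M)$ be a $W_2$-nonexpansive map, not necessarily affine, with an orbit of bounded entropy. Then $T$ has a unique fixed point $\pi$ of least entropy, and
\[
\tfrac K2W_2^2(\pi,\nu)\leq\Ent(\nu)-\Ent(\pi),\quad\text{for all }\nu\in\Fix T.
\]
If $t_n\downarrow0$ and $\sum t_n=\infty$, then $\nu_{n+1}=T(\mathsf H_{t_n}\nu_n)$ converges to $\pi$ in $W_2$, for every $\nu_0\in\mathcal P_2(M)$.
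\end{corollary}

In Hilbert spaces we obtain forward-backward and Douglas--Rachford algorithms with nonsmooth regularization terms. The only qualification condition is finiteness of the energy at one fixed point. We write $J_{\mathsf A}=(\Id+\mathsf A)^{-1}$ and $R_{\mathsf A}=2J_{\mathsf A}-\Id$.

\begin{corollary}
Consider a regularizer on $H$ with energy $E$. Let $\mathsf A$ be maximal monotone, let $(\beta_n)\subset(0,1]$ satisfy \eqref{e:beta}, let $(\lambda_n)$ converge to a positive limit, and write $u_n=\beta_n\cdot x_n$.
\begin{enumerate}[$(i)$]
\item Let $\mathsf B:H\to H$ be $\delta$-cocoercive, $\theta\in(0,2\delta]$ and $(\lambda_n)\subset(0,1]$. If $E$ is finite at some zero of $\mathsf A+\mathsf B$, then
\[
x_{n+1}=(1-\lambda_n)u_n+\lambda_nJ_{\theta\mathsf A}(u_n-\theta\mathsf Bu_n)
\]
converges strongly to the zero of least energy.
\item Let $\mathsf B$ be maximal monotone, $\theta>0$ and $(\lambda_n)\subset(0,2]$. If $E$ is finite at some fixed point of $R_{\theta\mathsf A}R_{\theta\mathsf B}$, and
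\[
y_n=J_{\theta\mathsf B}u_n,\qquad x_{n+1}=u_n+\lambda_n\big(J_{\theta\mathsf A}(2y_n-u_n)-y_n\big),
\]
then $(x_n)$ converges strongly to the fixed point $p$ of least energy, and $(y_n)$ converges strongly to the zero $J_{\theta\mathsf B}p$ of $\mathsf A+\mathsf B$.
\end{enumerate}
\end{corollary}

\begin{proof}
The map $J_{\theta\mathsf A}(\Id-\theta\mathsf B)$ in $(i)$ is nonexpansive, and its fixed points are the zeros of $\mathsf A+\mathsf B$. The map $R_{\theta\mathsf A}R_{\theta\mathsf B}$ in $(ii)$ is nonexpansive, and $J_{\theta\mathsf B}$ sends its fixed points to zeros of $\mathsf A+\mathsf B$ (see \cite{BC}). We conclude as in Remark~\ref{r:BCM}, with relaxation parameters $\lambda_n$ and $\lambda_n/2$, respectively.
\end{proof}

\section{The gradient flow on the fixed point set}

In this section $T:X\to X$ is nonexpansive and has a fixed point of finite energy. Let $F$ be the closure of $\{q\in\Fix T:E(q)<\infty\}$. For $\alpha\in[0,1)$ put
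\[
P_\alpha x:=(1-\alpha)\cdot Tx.
\]
We will show that, for $q\in F$, the points $P_\alpha^{\lfloor t/\alpha\rfloor}q$ converge as $\alpha\to0$, and that the limit defines a regularizer on $F$.

The difficulty is that Lemma~\ref{l:key} compares two runs of the algorithm in one direction only. A run with parameter $\alpha$ satisfies a variational inequality with respect to the points of a run with a much smaller parameter, but we have no converse. We therefore construct auxiliary sequences of small diameter, which can be compared with a given run in both directions.

Fix $q\in\Fix T$ with $E(q)<\infty$. Dividing $d^2$ and $E$ by the same constant, we may assume that $E(q)\leq1$. By $(R_2)$, for $\alpha>0$,
\begin{equation}\label{e:ball}
d^2(P_\alpha x,q)+\alpha E(P_\alpha x)\leq(1-\alpha)d^2(x,q)+\alpha.
\end{equation}
So the ball $\mathbb B:=\{x:d(x,q)\leq1\}$ is invariant under every $P_\alpha$, and $E\circ P_\alpha\leq1/\alpha$ on $\mathbb B$.

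\begin{definition}
A sequence $w=(w_m)$ in $\mathbb B$ is \emph{admissible} if the limit $e(w):=\lim E(w_m)$ exists and is finite, and $w_m=P_{\alpha_m}v_m$ for some $\alpha_m\in[0,1)$ and $v_m\in X$ with $\alpha_m\to0$ and $d(v_m,w_m)\to0$. For sequences $w,y$ in $\mathbb B$ we put
\[
\rho(w,y):=\limsup_n\,\limsup_l\,d(w_n,y_l)\in[0,2].
\]
\end{definition}

The constant sequence $q$ is admissible. Passing to subsequences preserves admissibility and the value of $e$, and does not increase $\rho$.

\begin{lemma}\label{l:test}
Let $\alpha\in(0,1)$ and $k\geq1$. If $w$ is admissible and $(x_m)\subset\mathbb B$ then, as $m\to\infty$,
\[
d^2(P_\alpha^kx_m,w_m)\leq d^2(x_m,w_m)+\alpha\sum_{i=1}^k\big(e(w)-E(P_\alpha^ix_m)\big)+o(1).
\]
\end{lemma}

\begin{proof}
By induction it suffices to consider $k=1$. For large $m$ we have $\alpha_m<\alpha$, and Lemma~\ref{l:key} gives
\[
d^2(P_\alpha x_m,w_m)\leq d^2(x_m,v_m)+\Big(1-\frac{1-\alpha}{1-\alpha_m}\Big)\big(E(w_m)-E(P_\alpha x_m)\big).
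\]
The claim follows because $d(v_m,w_m)\to0$, $\alpha_m\to0$ and $E(P_\alpha x_m)\leq1/\alpha$.
\end{proof}

The next lemma is the main step. It says that an admissible sequence can either lose a definite amount of energy or advance for a definite time, with a comparatively small increase of its diameter.

\begin{lemma}\label{l:step}
Let $\eta\in(0,1)$ and $\sigma_0:=\eta\exp(-2\eta^{-4})$. For every admissible $w$ there are an admissible $w'$ and numbers $\sigma\geq0$ and $c\geq\sigma_0$ such that either
\[
\textup{(A)}\quad\sigma=0\ \text{ and }\ e(w')=e(w)-c,\qquad\text{or}\qquad\textup{(B)}\quad\sigma=c\leq\eta\ \text{ and }\ e(w')\leq e(w)+\eta\sigma,
\]
and such that, for all admissible $y$,
\begin{align}
\rho(w',w')&\leq\rho(w,w)+2\eta c,\label{e:s1}\\
\rho(w',y)^2&\leq\rho(w,y)^2+\sigma\big(e(y)-e(w')\big)+4\eta c.\label{e:s2}
\end{align}
\end{lemma}

\begin{proof}
Write $e=e(w)$ and $Q_n=P_{1/n}$, for $n\geq2$. After passing to a subsequence of $w$, the limits
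\[
g_{n,i}:=e-\lim_mE(Q_n^iw_m)\leq e
\]
exist for all $n\geq2$ and $i\geq1$. Put $G_{n,k}:=\sum_{i=1}^kg_{n,i}$. Lemma~\ref{l:test} with $x_m=w_m$ gives
\begin{equation}\label{e:disp}
\limsup_md^2(Q_n^kw_m,w_m)\leq G_{n,k}/n.
\end{equation}
In particular $G_{n,k}\geq0$.

\emph{Choice of a stopping time.} Let $n$ be large and $\ell_n:=\lfloor n\sigma_0\rfloor\geq1$. We say that $n$ has type A if $\max_{1\leq i\leq\ell_n}g_{n,i}>\sigma_0/\eta^2$. In that case let $k_n$ be an index attaining this maximum. Then
\begin{equation}\label{e:A}
G_{n,k_n}/n\leq\sigma_0\,g_{n,k_n}\leq\eta^2g_{n,k_n}^2.
\end{equation}
Otherwise we say that $n$ has type B. We claim that then some integer $k_n\in(\ell_n,n\eta]$ satisfies
\begin{equation}\label{e:B}
2G_{n,k_n}-(k_n+1)g_{n,k_n}\leq\eta^2k_n^2/n.
\end{equation}
Indeed, put $J_k:=G_{n,k}/(k(k+1))\geq0$. Since $n$ has type B,
\[
J_{\ell_n}\leq\frac{\sigma_0}{\eta^2(\ell_n+1)}\leq\frac1{n\eta^2}.
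\]
If the claim fails, then for all $k\in(\ell_n,n\eta]$
\[
J_{k-1}-J_k=\frac{2G_{n,k}-(k+1)g_{n,k}}{(k-1)k(k+1)}>\frac{\eta^2}{nk}.
\]
Summation gives $\sum_{\ell_n<k\leq n\eta}1/k\leq\eta^{-4}$. This is false for large $n$, because the sum tends to $\ln(\eta/\sigma_0)=2\eta^{-4}$.

\emph{Definition of $w'$.} For both types we have $k_n\leq n$ and $-1\leq g_{n,k_n}\leq e$; for type B the lower bound follows from \eqref{e:B}. We restrict $n$ to an infinite set on which the type is constant and the finite limits
\[
\tau:=\lim k_n/n,\qquad g:=\lim g_{n,k_n},\qquad I:=\lim G_{n,k_n}/n\geq0
\]
exist. By \eqref{e:disp} we can choose a subsequence $x_n=w_{m(n)}$ such that, for $1\leq i\leq k_n$,
\[
|E(Q_n^ix_n)-(e-g_{n,i})|\leq\frac1n,\qquad d^2(Q_n^ix_n,x_n)\leq\frac{G_{n,i}+1}n.
\]
Put $w'_n:=Q_n^{k_n}x_n$. Since $d^2(w_n',Q_n^{k_n-1}x_n)\leq d^2(Q_nx_n,x_n)\leq(e+1)/n$, the sequence $w'$ is admissible. Moreover,
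\begin{equation}\label{e:wprime}
e(w')=e-g,\qquad\limsup_nd^2(w'_n,x_n)\leq I.
\end{equation}

\emph{Type A.} Take $\sigma=0$ and $c=g\geq\sigma_0$. By \eqref{e:A} and \eqref{e:wprime}, $\limsup_n d(w'_n,x_n)\leq\eta c$. This gives \eqref{e:s1}. It also gives $\rho(w',y)\leq\rho(w,y)+\eta c$, which implies \eqref{e:s2} because $\rho\leq2$.

\emph{Type B.} Take $\sigma=c=\tau\in[\sigma_0,\eta]$. Dividing \eqref{e:B} by $n$ and passing to the limit, we get
\begin{equation}\label{e:Blim}
2I-\sigma g\leq\eta^2\sigma^2.
\end{equation}
Hence $g\geq-\eta^2\sigma$, and (B) holds. Fix $n$ and apply Lemma~\ref{l:test} to the admissible sequence $(w'_l)$ and the points $(x_l)$. By \eqref{e:wprime},
\[
\limsup_ld^2(Q_n^{k_n}x_l,w'_l)\leq I-\frac{k_n}n\,g+\frac{G_{n,k_n}}n.
\]
As $n\to\infty$ the right-hand side tends to $2I-\sigma g\leq\eta^2\sigma^2$. Since $d(w'_n,w'_l)\leq d(x_n,x_l)+d(Q_n^{k_n}x_l,w'_l)$, we obtain \eqref{e:s1}.

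Next we apply Lemma~\ref{l:test} to an admissible $y$ and the constant sequence $x_n$:
\[
\limsup_ld^2(w'_n,y_l)\leq\limsup_ld^2(x_n,y_l)+\frac{k_n}n\Big(e(y)-e+\frac1n\Big)+\frac{G_{n,k_n}}n.
\]
Letting $n\to\infty$ gives $\rho(w',y)^2\leq\rho(w,y)^2+\sigma(e(y)-e(w'))+I-\sigma g$. Now \eqref{e:s2} follows from \eqref{e:Blim} and $I\geq0$.
\end{proof}

\begin{lemma}\label{l:macro}
Let $w$ be admissible and $\delta,\varepsilon>0$. There is an admissible $w'$ with $\rho(w',w')\leq\rho(w,w)+\varepsilon$ and
\[
\rho(w',y)^2\leq\rho(w,y)^2+\delta\big(e(y)-e(w')\big)+\varepsilon,\quad\text{for all admissible }y.
\]
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$. Starting from $w$, apply Lemma~\ref{l:step} repeatedly until the sum $\tau$ of the numbers $\sigma$ is at least $\delta$. At every stage $\tau<\delta+\eta$. The steps of type (B) raise the energy by at most $\eta\tau$ in total. As energies are nonnegative, the numbers $c$ of the steps of type (A) add up to at most $e(w)+\eta\tau$. So all the numbers $c$ add up to at most $C:=e(w)+2(\delta+1)$. Each of them is at least $\sigma_0$, and therefore the process stops.

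Let $w'$ be the last sequence. Then $e(w')$ exceeds the energy of each intermediate sequence by at most $\eta\tau$. Adding the inequalities \eqref{e:s1} and \eqref{e:s2}, we obtain $\rho(w',w')\leq\rho(w,w)+2\eta C$ and
\[
\rho(w',y)^2\leq\rho(w,y)^2+\tau\big(e(y)-e(w')\big)+\eta\tau^2+4\eta C.
\]
If $e(y)-e(w')\geq4/\delta$, the required inequality holds because $\rho\leq2$. Otherwise, replacing the coefficient $\tau$ by $\delta$ costs at most $4\eta/\delta$. Since $C$ does not depend on $\eta$, it remains to choose $\eta$ small enough.
\end{proof}

\begin{theorem}\label{t:flow}
Let $X$ be a complete metric space with a regularizer, and let $T:X\to X$ be nonexpansive with a fixed point of finite energy. Let $F$ be the closure of the set of such fixed points. Then, for each $q\in F$, the limit
\[
U_tq:=\lim_{\alpha\to0^+}P_\alpha^{\lfloor t/\alpha\rfloor}q
\]
exists, uniformly for $t$ in bounded subsets of $[0,\infty)$, and belongs to $F$. The maps $q\mapsto U_{-\ln\beta}\,q$, for $\beta\in(0,1]$, form a regularizer on $F$ with energy $E|_F$.
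\end{theorem}

\begin{proof}
First let $q$ have finite energy, with the normalization made above. For $\alpha\in(0,1)$ write $y_k=P_\alpha^kq$ and $E_k=E(y_k)$. By \eqref{e:ball} and the nonexpansiveness of $P_\alpha$,
\begin{equation}\label{e:run}
\alpha\sum_{i=1}^kE_i\leq k\alpha,\qquad d^2(y_k,y_{k'})\leq|k-k'|\alpha.
\end{equation}

\emph{Step 1: comparison points.} Fix $\delta>0$ and an integer $M\geq1$, and put $\kappa:=\delta/(35M)$. Let $w^0$ be the constant sequence $q$. Obtain $w^1,\dots,w^M$ successively from Lemma~\ref{l:macro} with $\varepsilon=\kappa/M$, and write $e_j=e(w^j)$. Since $\rho(w^j,w^j)\leq\kappa$, some term $c_j$ of $w^j$ satisfies $\limsup_ld(c_j,w^j_l)\leq2\kappa$. Note that $c_0=q$. In the limit, replacing $w^j$ by $c_j$ changes a squared distance in $\mathbb B$ by at most $8\kappa$.

Lemma~\ref{l:test}, applied to $w^j$ and a constant sequence, therefore gives for all $\alpha$, $k$ and $r\geq1$
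\begin{equation}\label{e:c1}
d^2(y_{k+r},c_j)\leq d^2(y_k,c_j)+r\alpha\,e_j-\alpha\sum_{i=k+1}^{k+r}E_i+16\kappa.
\end{equation}
We claim that for all sufficiently small $\alpha$, all $k\geq1$ and all $j<M$,
\begin{equation}\label{e:c2}
d^2(y_k,c_{j+1})\leq d^2(y_k,c_j)+\delta(E_k-e_{j+1})+18\kappa.
\end{equation}
Otherwise, for some fixed $j$, the inequality fails at points $v_l=P_{\alpha_l}^{k_l}q$ with $\alpha_l\to0$. This forces $E(v_l)\leq e_{j+1}+4/\delta$. By \eqref{e:run}, after passing to a subsequence, $v=(v_l)$ is admissible. The choice of $w^{j+1}$ then yields
\[
\limsup_ld^2(v_l,c_{j+1})\leq\limsup_ld^2(v_l,c_j)+\delta(e(v)-e_{j+1})+17\kappa,
\]
which contradicts the failure of \eqref{e:c2} at every $v_l$.

\emph{Step 2: convergence.} Let $\alpha$ be so small that \eqref{e:c2} holds, $(M+2)\alpha\leq\delta$, and $\alpha e_j\leq\kappa$ for all $j$. Put $r:=\lceil\delta/\alpha\rceil$, so that $\delta\leq r\alpha<\delta+\alpha$. For $\theta\in\{1,\dots,r\}$ let $A_j(\theta):=d^2(y_{\theta+jr},c_j)$. Combining \eqref{e:c1} for $c_{j+1}$ with \eqref{e:c2}, both for $k=\theta+jr$, we get
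\[
A_{j+1}(\theta)\leq A_j(\theta)+r\alpha E_{\theta+jr}-\alpha\sum_{i=1}^rE_{\theta+jr+i}+35\kappa.
\]
Let $0\leq L<M$. We sum over $j<L$ and use $A_0(\theta)\leq r\alpha$ and $\alpha\sum_{i=1}^\theta E_i\leq r\alpha$, which follow from \eqref{e:run}. This gives
\[
A_L(\theta)\leq2r\alpha+\delta+r\alpha\sum_{j<L}E_{\theta+jr}-\alpha\sum_{i=1}^{Lr}E_i.
\]
The last two terms cancel on averaging over $\theta$. Hence $A_L(\theta)\leq5\delta$ for some $\theta$. If $t\in[L\delta,(L+1)\delta)$, then
\[
|\lfloor t/\alpha\rfloor-(\theta+Lr)|\,\alpha\leq\delta+(M+2)\alpha\leq2\delta.
\]
By \eqref{e:run} we conclude that
\[
d\big(P_\alpha^{\lfloor t/\alpha\rfloor}q,c_L\big)\leq(\sqrt5+\sqrt2)\sqrt\delta\leq4\sqrt\delta.
\]
The points $c_L$ do not depend on $\alpha$, and $\delta$ and $M$ are arbitrary. So the limit $U_tq$ exists, uniformly on bounded intervals. It is continuous in $t$ by \eqref{e:run}. For $k=\lfloor t/\alpha\rfloor$ we have $d(y_{k+1},y_k)\to0$, while $y_{k+1}=(1-\alpha)\cdot Ty_k\to TU_tq$ by $(R_1)$ and $(R_3)$. Thus $U_tq\in\Fix T$.

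Since each $P_\alpha$ is $(1-\alpha)$-Lipschitz, these conclusions extend by density to all $q\in F$, and $d(U_tq,U_tq')\leq e^{-t}d(q,q')$. This is $(R_3)$.

\emph{Step 3: conditions $(R_1)$ and $(R_2)$.} Let $q,v\in F$ with $E(v)<\infty$. Iterating $(R_2)$ gives
\[
d^2(P_\alpha^kq,v)+\sum_{i=1}^k\alpha(1-\alpha)^{k-i}E(P^i_\alpha q)\leq(1-\alpha)^kd^2(q,v)+\big(1-(1-\alpha)^k\big)E(v).
\]
By lower semicontinuity and Fatou's lemma,
\begin{equation}\label{e:int}
d^2(U_tq,v)+\int_0^te^{s-t}E(U_sq)\,ds\leq e^{-t}d^2(q,v)+(1-e^{-t})E(v).
\end{equation}
So $E(U_sq)<\infty$ for almost every $s$, and by continuity $U_tq\in F$ for all $t$. The points $P_\alpha^{\lfloor t/\alpha\rfloor}P_\alpha^{\lfloor s/\alpha\rfloor}q$ converge to $U_tU_sq$ by nonexpansiveness, and to $U_{t+s}q$ by uniform convergence. This proves $(R_1)$.

The function $\psi(s):=E(U_sq)$ is lower semicontinuous, and we show that it is nonincreasing. Suppose that $\psi(s)<\infty$. Applying \eqref{e:int} with $U_sq$ in place of both $q$ and $v$, we find points $s'>s$ arbitrarily close to $s$ with $\psi(s')\leq\psi(s)$. Consequently, for $t>s$, the largest element of the closed set $\{s'\in[s,t]:\psi(s')\leq\psi(s)\}$ must be $t$. It follows that the integral in \eqref{e:int} is at least $(1-e^{-t})E(U_tq)$, which gives $(R_2)$.
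\end{proof}

In particular, the nonlinear analogue of a convex set provided by Definition~\ref{d:reg} is stable under passing to $F$. This allows us to argue by induction on the number of maps.

\begin{corollary}\label{c:comm}
Let $X$ be a complete metric space with a regularizer whose energy is bounded on bounded sets, for instance a complete metric cone. Let $\mathcal G$ be a commutative semigroup of nonexpansive self-maps of $X$ with a bounded orbit. Then $\mathcal G$ has a common fixed point $p$ such that $d^2(p,q)\leq E(q)-E(p)$ for every common fixed point $q$.
\end{corollary}

\begin{proof}
We may assume that $\Id\in\mathcal G$. Let the orbit $\mathcal Gx$ be bounded, and let $C$ bound both its squared diameter and the energy on it. The set
\[
\Big\{y\in X:\inf_{G\in\mathcal G}\,\sup_{G'\in\mathcal G}d^2(y,G'Gx)\leq C\Big\}
\]
is closed and bounded, and contains $x$. It is invariant under $\mathcal G$ by commutativity, and under the regularizer by $(R_2)$. Replacing $X$ by this set, we may assume that $E$ is bounded.

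For finite $\mathcal A\subset\mathcal G$, let $F_{\mathcal A}$ be the set of common fixed points of $\mathcal A$. It is invariant under $\mathcal G$. By induction on the size of $\mathcal A$, Theorems~\ref{t:path} and~\ref{t:flow} show that $F_{\mathcal A}$ is nonempty and carries a regularizer with energy $E|_{F_{\mathcal A}}$. Theorem~\ref{t:path}, applied to the identity of $F_{\mathcal A}$, gives $p_{\mathcal A}\in F_{\mathcal A}$ with
\[
d^2(p_{\mathcal A},q)\leq E(q)-E(p_{\mathcal A}),\quad\text{for all }q\in F_{\mathcal A}.
\]
Taking $q=p_{\mathcal A'}$ with $\mathcal A'\supset\mathcal A$, we see that the bounded net $(E(p_{\mathcal A}))$ is nondecreasing and that the net $(p_{\mathcal A})$ is Cauchy. Its limit $p$ is a common fixed point of $\mathcal G$, and the stated inequality follows by lower semicontinuity.
\end{proof}

\end{document}
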